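\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\cl}{cl}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On the Cost of Ignoring Identification Noise in Frequency-based Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a noisy frequency-based channel, a message is stored in the counts of $n$ types of items. The reader draws $nr$ items and misidentifies some of them according to a Markov kernel. We ask how much can be stored if the decoder keeps the maximum-likelihood rule of the noiseless channel, and only the codebook is adapted to the kernel. We assume constant coverage depth, $r\to\infty$ and $\log^2 r=O(n)$. When the types form groups of size $q$, each confused by a fixed nonsingular kernel $w$, the answer is a dichotomy. If $w$ has positive eigenvalues and is reversible on each communicating class, the optimal rate per type is $\frac12\log r-\frac{\lambda(w)}{q}\log\log r+O(1)$, where $\lambda(w)$ is an explicit integer determined by the transition graph. Otherwise, a constant fraction of $\frac12\log r$ is lost. For confusion between neighbors on a ring, with a fixed error probability below $1/2$, the loss is $\log\log r+O(1)$, $\Theta(\sqrt{\log r})$ or $\Theta(\sqrt{\log r\log\log r})$, according to whether the noise is symmetric, biased or one-directional. For short-molecule DNA storage with a symmetric positive definite nucleotide kernel, the same decoder attains, to first order, the log-determinant rate known for a decoder that uses the kernel.
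\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

When DNA molecules are too short to carry an index, a pool can store data only through the number of copies of each sequence \cite[Sec.~7.3]{SH}. The frequency-based channel \cite{GSW1} models this situation. A codeword is a vector of counts of $n$ types, and the reader samples the pool $nr$ times. If every sampled item is identified correctly, about $\frac12\log r$ nats can be stored per type \cite{GSW1,TWG1}. The optimal decoder selects the codeword closest in relative entropy to the observed histogram.

Gerzon, Shomorony and Weinberger \cite{GSW2} added an identification kernel $W$ to this model. Their achievability bound charges $\frac1{2n}\log\det(WW^\top)$ for the noise, and their decoder relies on $W$. Su, Wang and Guruswami \cite{SWG} gave a low-complexity scheme for symmetric substitutions, at a lower rate, whose decoder relies on the substitution probability. Tamir, Weinberger and Guill\'en i F\`abregas \cite{TWG2} kept the noiseless decoding rule by first removing the noise with a zero-undetected-error inner code. This lowers the exponent of the number of stored bits, and gives nothing when all transition probabilities are positive.

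These works leave a simple question open. \emph{How much can be stored if the noiseless decoder is applied directly to the noisy histogram?} There is reason to expect a large loss. Fixed identification noise can shift a count by order $r$, whereas a good code has to resolve differences of order $\sqrt r$.

This is a mismatched decoding problem \cite{CN,MKLS,SGSM}. In that theory, superposition codes can improve on ordinary random codes \cite{SB1,SMG}, and single-letter converses are known for discrete memoryless channels \cite{KG,SB2}, but the two kinds of bounds do not meet in general. Random coding rates for Gaussian inter-symbol interference channels with mismatch were derived in \cite{HSMM}. To our knowledge, mismatch has not been studied for frequency-based channels.

\subsection{Contribution}

We prove a converse (Theorem~\ref{thm:converse}) and an achievability bound (Theorem~\ref{thm:ach}) for square kernels, at constant coverage depth and with $\log^2r=O(n)$. Both depend on how far a codeword $x$ is from \emph{detailed balance}, $x_iW_{ij}=x_jW_{ji}$. Codewords near detailed balance can be packed densely, but they fill only a small part of the simplex. The optimal rate is set by this tradeoff, which we resolve in two settings.

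The first is confusion within groups of $q$ types by a fixed nonsingular kernel $w$ (Theorem~\ref{thm:block}). We characterize the kernels for which the leading term $\frac12\log r$ survives. For each of them, we determine the optimal rate up to an additive constant. The loss is a multiple of $\log\log r$, whose coefficient depends only on which transitions are possible.

The second is confusion between neighbors on a ring (Theorem~\ref{thm:ring}). Here the loss has three different orders, depending on the bias of the noise. In both settings, a decoder that uses the kernel loses only $O(1)$.

We then turn to DNA storage with a symmetric positive definite nucleotide kernel (Corollary~\ref{cor:dna}). The noiseless decoder attains the rate of \cite{GSW2} to first order, and the bound holds in the entire short-molecule regime. For symmetric substitutions, one codebook serves every error probability below a design value. The noise level then need not be known exactly at either end.

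\section{System Model}

We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$, and use natural logarithms. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a real square matrix $B$, let $\dist(B)$ be its Frobenius distance from the cone of symmetric positive semidefinite matrices. The antisymmetric part of $B$ is orthogonal to this cone, so
\begin{equation}\label{eq:skew}
\sum_{i<j}(B_{ij}-B_{ji})^2\le 2\dist(B)^2 .
\end{equation}

The channel is that of \cite{GSW2}, with equal input and output alphabets. A codeword is a vector $x$ of $n$ nonnegative integers with sum $K=ng$. The kernel $W$ is an $n\times n$ row-stochastic matrix, and $(xW)_j=\sum_ix_iW_{ij}$. After $N=nr$ draws, the reader observes
\begin{equation}
Y\sim\mathrm{Multinomial}\left(N,\,xW/K\right).
\end{equation}
Given a codebook $\mathcal C$, the \emph{oblivious decoder} outputs
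\begin{equation}\label{eq:decoder}
\hat x=\arg\max_{x\in\mathcal C}\sum_{j=1}^nY_j\log x_j ,
\end{equation}
where $0\log0=0$ and ties are errors. This is the maximum-likelihood rule for $W=I$.

Let $M^\circ(W)$ be the largest size of a codebook whose maximal error probability under \eqref{eq:decoder} is at most $1/2$. The codebook may depend on $W$. All codes constructed below have error probability $O(1/n)$, so the results also hold for vanishing error probability. We study the \emph{loss}
\begin{equation}
\Gamma(W):=\frac12\log r-\frac1n\log M^\circ(W).
\end{equation}
Throughout the paper,
\begin{equation}\label{eq:regime}
n,g\to\infty,\qquad r=\Theta(g),\qquad \log^2r=O(n).
\end{equation}
This includes the regime of \cite[Thm.~2]{GSW2}. Implied constants may depend on the constants in \eqref{eq:regime} and on parameters declared to be fixed.

\section{Capacity Bounds}

The converse is stated in terms of local violations of detailed balance.

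\begin{definition}[Defect]
For $S\subseteq[n]$ and a vector $u$ that is positive on $S$, let
\begin{align}
B_S(u)&:=\Bigl(W_{ij}\sqrt{u_i/u_j}\Bigr)_{i,j\in S},\\
\kappa_S(u)&:=1\wedge\dist(B_S(u)).
\end{align}
\end{definition}

Thus $\kappa_S(u)=0$ exactly when $u$ satisfies detailed balance on $S$ and the submatrix of $W$ on $S$ has nonnegative eigenvalues.

Call two sets \emph{separated} if they are disjoint and $W$ has no transition from either one to the other. A \emph{$(q,\chi)$-family} is a family of subsets of $[n]$, each of size at most $q$, that can be split into $\chi$ subfamilies of pairwise separated sets.

\begin{theorem}[Converse]\label{thm:converse}
Assume \eqref{eq:regime}, fix $q$ and $\chi$, and put $c=1/(900q\chi)$. For every kernel $W$ and every $(q,\chi)$-family $\mathcal F$,
\begin{equation}
\Gamma(W)\ge\Phi(c\log r)-O(1),
\end{equation}
where
\begin{equation}
\Phi(t):=-\frac1n\log\E\exp\Bigl(-t\sum_{S\in\mathcal F}\kappa_S(U)\Bigr)
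\end{equation}
and $U_1,\dots,U_n$ are i.i.d.\ with density $e^{-u}/\sqrt{\pi u}$ on $(0,\infty)$.
\end{theorem}

For achievability, we use codewords that are approximately proportional to $(\mu_je^{\xi_j})_j$. Here $\mu$ is a base profile and $\xi$ ranges over a convex set.

\begin{definition}[Design]\label{def:design}
A design consists of:
\begin{itemize}
\item weights $\mu_j\ge r^{-1/2}$ with $\sum_j\mu_j=n$;
\item a set $T\subseteq[n]$ of active types, with $|T|\ge n/2$;
\item a $k$-dimensional space $V$ of vectors supported on $T$, and a convex body $\Omega$ in $V$ with $\Omega\subseteq[-1,1]^n$.
\end{itemize}
Let $|\xi|_\mu^2=\sum_j\mu_j\xi_j^2$, let $\vol_\mu$ be the induced volume on $V$, and put
\begin{equation}
F_\xi(\eta,\zeta):=\sum_{i,j}\mu_ie^{\xi_i}W_{ij}\eta_i\zeta_j .
\end{equation}
Fix a constant $C_{\max}$. The kernel $W$ is \emph{$(a,\theta)$-admissible} if its column sums are at most $C_{\max}$, if $(\mu W)_j\le C_{\max}\mu_j$ for $j\in T$, and if there is $a_W\ge a$ such that, for all $\xi\in\Omega$ and $\eta,\zeta\in V$,
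\begin{align}
F_\xi(\eta,\eta)&\ge a_W|\eta|_\mu^2,\label{eq:pos}\\
|F_\xi(\eta,\zeta)-F_\xi(\zeta,\eta)|&\le\theta a_W|\eta|_\mu|\zeta|_\mu .\label{eq:curl}
\end{align}
\end{definition}

\begin{theorem}[Achievability]\label{thm:ach}
Assume \eqref{eq:regime}. Given a design, numbers $a\in(0,1]$ and $\theta\ge0$, and $J$ kernels, there is a codebook $\mathcal C$ with
\begin{align}
\log|\mathcal C|\ge{}&\log\vol_\mu(\Omega)+k\log(a\sqrt r)\notag\\
&-O\bigl(n+\theta n\log r+J\log^2r\bigr).
\end{align}
Its maximal error probability under \eqref{eq:decoder} is $O(1/n)$ for every $(a,\theta)$-admissible kernel in the convex hull of the $J$ kernels.
\end{theorem}

\begin{example}[Uniform substitution]
The kernel of \cite[Ex.~1]{GSW2} has the form $W=\sigma I+\frac{1-\sigma}n\mathbf 1\mathbf 1^\top$. Suppose that $\sigma$ is bounded below by a positive constant. Take $\mu=\mathbf 1$, $T=[n]$, $V=\{\xi:\sum_j\xi_j=0\}$ and $\Omega=V\cap[-1,1]^n$. On $V$, the form $F_\xi(\eta,\zeta)=\sigma\sum_ie^{\xi_i}\eta_i\zeta_i$ is symmetric, so we may take $\theta=0$ and $a=\sigma/e$. Vaaler's theorem \cite{Vaaler} states that every central $k$-dimensional section of $[-s,s]^n$ has volume at least $(2s)^k$. Hence $\Gamma(W)=O(1)$.
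\end{example}

The situation is different when each type can be confused with only a few others. Let $w$ be a $q\times q$ kernel, and draw an edge $i\to j$ whenever $w_{ij}>0$. Let $\cl(w)$ be the number of communicating classes. The \emph{height} $\hgt(i)$ is the largest number of times that a directed path starting at $i$ can change class.

\begin{definition}[Balanced kernel]
The kernel $w$ is \emph{balanced} if its eigenvalues are positive and there is a positive vector $\nu$ with $\nu_iw_{ij}=\nu_jw_{ji}$ whenever $i$ and $j$ are in the same class. For such a kernel, let
\begin{equation}
\lambda(w):=q-\cl(w)+\sum_{i=1}^q\hgt(i).
\end{equation}
\end{definition}

The following classification is our main result.

\begin{theorem}[Confusion within groups]\label{thm:block}
Assume \eqref{eq:regime} with $q$ dividing $n$. Let $W=I_{n/q}\otimes w$, where $w$ is a fixed nonsingular $q\times q$ kernel.
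\begin{enumerate}
\item If $w$ is balanced, then
\begin{equation}
\frac{\log M^\circ(W)}n=\frac12\log r-\frac{\lambda(w)}q\log\log r+O(1).
\end{equation}
\item Otherwise, there is $\gamma(w)>0$ such that
\begin{equation}
\frac{\log M^\circ(W)}n\le\Bigl(\frac12-\gamma(w)\Bigr)\log r+O(1).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{example}[Three kernels on four letters]
Fix $0<p<1/2$. Symmetric substitution with error probability $p$ has $\lambda=3$, so its loss is $\frac34\log\log r+O(1)$. Suppose instead that the only errors are $1\to2$, $2\to3$ and $3\to4$, each with probability $p$. Then $\lambda=6$, and the loss is $\frac32\log\log r+O(1)$. Adding the error $4\to1$ makes the loss proportional to $\log r$, however small $p$ is.
\end{example}

Intermediate orders appear when the transition graph is connected.

\begin{theorem}[Confusion between neighbors]\label{thm:ring}
Assume \eqref{eq:regime}. Fix $p_+\ge p_-\ge0$ with $0<p:=p_++p_-<1/2$. Let $W_{ii}=1-p$ and $W_{i,i\pm1}=p_\pm$, with indices modulo $n$. Then
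\begin{equation}
\Gamma(W)=
\begin{cases}
\log\log r+O(1),&p_+=p_-,\\
\Theta\bigl(\sqrt{\log r}\bigr),&p_+>p_->0,\\
\Theta\bigl(\sqrt{\log r\log\log r}\bigr),&p_-=0.
\end{cases}
\end{equation}
\end{theorem}

For every kernel in Theorems~\ref{thm:block} and~\ref{thm:ring}, the optimal rate with an unrestricted decoder is $\frac12\log r+O(1)$ (Remark~\ref{rem:informed}). The unbounded losses are therefore caused by the decoding rule.

\section{Application to DNA Storage}

Let the items be molecules of length $L=\beta\log K$ over an alphabet $\mathcal A$, so that $n=|\mathcal A|^L$. A memoryless sequencer with nucleotide kernel $w$ gives $W=w^{\otimes L}$. The penalty of \cite{GSW2} is
\begin{equation}
\Delta:=\frac1{2|\mathcal A|}\log\det(ww^\top).
\end{equation}

\begin{corollary}[to Theorem~\ref{thm:ach}]\label{cor:dna}
Fix $0<\beta<1/\log|\mathcal A|$ and a symmetric positive definite kernel $w$, and let $N=\Theta(K)$. There is a codebook $\mathcal C$ with
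\begin{equation}\label{eq:dna}
\frac{\log|\mathcal C|}{LK^{\beta\log|\mathcal A|}}\ge\frac{1-\beta\log|\mathcal A|}{2\beta}+\Delta-O\Bigl(\sqrt{\tfrac{\log L}{L}}\Bigr)
\end{equation}
whose error probability under \eqref{eq:decoder} is $O(1/n)$ for every nucleotide kernel $(1-t)I+tw$, $0\le t\le1$.
\end{corollary}

The first two terms in \eqref{eq:dna} are those given by \cite[Thm.~2]{GSW2}, for a decoder that uses $w$ and for $\beta>2/(3\log|\mathcal A|)$.

\begin{example}[Unknown substitution probability]
Let $|\mathcal A|=4$ and $p_0<3/4$. A single codebook, decoded by \eqref{eq:decoder}, is reliable for every symmetric substitution probability $p\in[0,p_0]$. It satisfies \eqref{eq:dna} with $\Delta=\frac34\log(1-4p_0/3)$.
\end{example}

\section{Proof Outline of Theorems \ref{thm:converse} and \ref{thm:ach}}

This section is informal, and the appendices contain the complete proofs. The score in \eqref{eq:decoder} is linear in $\xi=\log x$. Correct decoding therefore requires the map from $\xi$ to the mean output to agree approximately, on the codebook, with a subgradient of a convex function. This is the cyclic monotonicity condition of Rockafellar \cite{Rock}. The partial derivatives of the map are proportional to $x_iW_{ij}$, so its curl vanishes exactly at detailed balance.

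A Lipschitz gradient can agree with a field of nonzero curl only on a thin set. Such sets were studied by Balogh \cite{Balogh}, who showed that their dimension can nevertheless be nearly full. Here we need estimates that are uniform in $n$ and that follow the curl as it varies over the simplex.

\subsection{Bounding the Density of Codewords}

Inside a small cell of the input space, we use the proximal map \cite{Moreau} of the convex function to build a vector field. The field nearly vanishes on the codewords, and its divergence is at least a multiple of the defect. Its flow shows that the codewords occupy a fraction of roughly $r^{-c\sum_S\kappa_S}$ of the cell, at most. Summing over the cells produces the expectation in Theorem~\ref{thm:converse}.

\subsection{Expurgation at Every Scale}

We start from a packing of $\Omega$ and split it into nested clusters with gaps of relative width $\Theta(\theta)$. The clusters come from random ball carving \cite{CCGGP}. Keeping only the points that avoid the gaps at every scale follows Mendel and Naor \cite{MN}. In each cluster we also fix the value of one line integral, which acts like an auxiliary cost constraint in mismatched random coding \cite{GLT,SGSM}. Stokes' theorem then gives a positive decoding margin for every pair of codewords.

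Each of the $O(\log r)$ scales costs $O(\theta)$ nats per type. The total is bounded if the codewords stay within $1/\log r$ of detailed balance. The volume given up by this restriction is the $\log\log r$ term of Theorem~\ref{thm:block}.

\section{Conclusion}

For the local noise models studied here, the cost of ignoring identification noise is governed by reversibility, positivity of the spectrum, and the transition graph. We found this cost up to an additive constant for balanced kernels acting on groups, and up to a constant factor for confusion between neighbors. The exact fraction lost for an unbalanced kernel remains open, as does a converse for DNA storage with an irreversible nucleotide kernel. Our codes are obtained by expurgation, and efficient versions would also be of interest.

\clearpage
\onecolumn
\appendices

\section{Full Proof of Theorem \ref{thm:converse}}

We first prove a geometric inequality. We then quantize the input space at two resolutions, bound the number of codewords in each cell, and sum the bounds.

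\subsection{A Volume Inequality}

For $E\subset\R^d$, let $E_\rho$ be the set of points within Euclidean distance $\rho$ of $E$.

\begin{lemma}\label{lem:volume}
Let $B$ be a block-diagonal $d\times d$ matrix whose blocks $B_s$ satisfy $\|B_s\|_F\le1/4$, and put $\tau=\sum_s\dist(B_s)$. Let $E\subset\R^d$ be finite and nonempty. Suppose that $\psi:E\to\R$ and $\rho>0$ satisfy
\begin{equation}\label{eq:cyc}
\langle Bz,z'-z\rangle\le\psi(z')-\psi(z)+\rho^2\qquad\text{for all }z,z'\in E.
\end{equation}
Then, for every $\rho'\ge2\rho$,
\[
\vol(E_\rho)\le(2\rho/\rho')^{2\tau/15}\vol(E_{\rho'}).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The proximal map.}
Define the convex function $\phi(v)=\max_{z\in E}\{\psi(z)+\langle Bz,v-z\rangle\}$. By \eqref{eq:cyc}, $\phi\le\psi+\rho^2$ on $E$. Hence, for $z\in E$ and all $v$,
\begin{equation}\label{eq:subgrad}
\phi(v)\ge\phi(z)-\rho^2+\langle Bz,v-z\rangle .
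\end{equation}
Let $P_0(y)=\arg\min_v\{\phi(v)+\frac12|v-y|^2\}$. This map is $1$-Lipschitz, it is the gradient of a convex function, and $y-P_0(y)\in\partial\phi(P_0(y))$ \cite{Moreau}. For $v=P_0(z+Bz)$, the last property gives
\[
\phi(z)\ge\phi(v)+|z-v|^2-\langle Bz,v-z\rangle .
\]
Adding \eqref{eq:subgrad} yields $|z-v|\le\rho$.

Let $P$ be the convolution of $P_0$ with a smooth probability density supported in the ball of radius $\rho$. Then $P$ is smooth and $1$-Lipschitz, its Jacobian $DP$ is symmetric with $DP\preceq I$, and
\begin{equation}\label{eq:fixed}
|P(z+Bz)-z|\le2\rho\qquad(z\in E).
\end{equation}

\emph{Step 2: A separating matrix for each block.}
Let $R_s=(I+B_s)^{-1}$, so that $\|R_s-I\|\le1/3$. Let $\mathcal K$ be the closed convex set of symmetric matrices $Q\preceq I$ of the same size. Let $Q_s$ be the point of $\mathcal K$ nearest to $R_s$, and put $\delta_s=\|R_s-Q_s\|_F$.

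We claim that $\dist(B_s)\le\frac52\delta_s$. If $\delta_s>1/6$, this follows from $\dist(B_s)\le1/4$. Otherwise $\frac12I\preceq Q_s\preceq I$, so $Q_s^{-1}-I$ is positive semidefinite, and
\[
\|B_s-(Q_s^{-1}-I)\|_F=\|R_s^{-1}(Q_s-R_s)Q_s^{-1}\|_F\le\tfrac54\cdot\delta_s\cdot2 .
\]
Put $A_s=(R_s-Q_s)^\top/\delta_s$, or $A_s=0$ if $\delta_s=0$. Then $\|A_s\|\le1$. Since $Q_s$ is a projection onto a convex set,
\begin{equation}\label{eq:separate}
\tr\bigl(A_s(R_s-Q)\bigr)\ge\delta_s\ge\tfrac25\dist(B_s)\qquad(Q\in\mathcal K).
\end{equation}

\emph{Step 3: An expanding flow.}
Let $A$ be block diagonal with blocks $A_s$, and consider the smooth Lipschitz vector field
\[
f(v)=(I+B)^{-1}A\bigl[v-P(v+Bv)\bigr].
\]
The diagonal blocks of $DP$ belong to $\mathcal K$. By \eqref{eq:separate},
\[
\operatorname{div}f=\tr\bigl(A(I+B)^{-1}\bigr)-\tr(A\,DP)\ge\tfrac25\tau .
\]
By \eqref{eq:fixed}, for each $z\in E$,
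\[
|f(v)|\le\tfrac43\bigl(\tfrac94|v-z|+2\rho\bigr)\le3\bigl(|v-z|+\rho\bigr).
\]
Along the flow of $f$, the quantity $|v-z|+\rho$ therefore grows by a factor of at most $e^{3t}$ in time $t$. At $t=\frac13\log(\rho'/2\rho)$, the flow maps $E_\rho$ injectively into $E_{\rho'}$. By Liouville's formula, it multiplies volume by at least $e^{2\tau t/5}$.
\end{proof}

\subsection{Quantization of the Counts}

Put $\alpha=1/100$, $h=g^{-1/4}$ and $\varepsilon=g^{-1/2+\alpha}$. Call a count \emph{regular} if it lies in $[g^{1-\alpha},g^{1+\alpha}]$. Assign the regular counts to \emph{coarse bins} $[b,be^h)$, where $b=g^{1-\alpha}e^{ih}\le g^{1+\alpha}$ for $i=0,1,\dots$. Cut each coarse bin into $m_b=\lceil h\sqrt b\rceil$ \emph{fine bins} of equal length on the logarithmic scale. This length is at most $b^{-1/2}$.

Among the irregular counts, $0$ forms its own bin. The other irregular counts $x$ are binned by the value of
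\[
\bigl\lfloor\sqrt x+x/\sqrt g+g^{1/2-\alpha}\log x\bigr\rfloor .
\]
An irregular bin serves as both a coarse bin and a fine bin. We label it by its least element $b$ and set $m_b=1$. Two positive counts in the same fine bin, regular or not, satisfy
\begin{equation}\label{eq:fine}
|\sqrt x-\sqrt{x'}|=O(1),\qquad|x-x'|=O(g\varepsilon),\qquad|\log(x/x')|\le\varepsilon .
\end{equation}
There are $O(g^{(1-\alpha)/2})$ bins below $g^{1-\alpha}$, and $\sum_{x>g^{1+\alpha}}e^{-x/g}=o(1)$. Hence
\begin{equation}\label{eq:irregular}
\sum_{\text{irregular bins }b}e^{-b/g}=O\bigl(g^{(1-\alpha)/2}\bigr).
\end{equation}
A coarse or fine \emph{cell} is a product of $n$ bins of that kind. A coarse cell is labeled by $b=(b_1,\dots,b_n)$. Fix a codebook $\mathcal C$ with maximal error probability at most $1/2$.

\begin{lemma}\label{lem:finecell}
Every fine cell contains at most $e^{O(n)}$ codewords. This holds for any decoder.
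\end{lemma}

\begin{proof}
As observed in \cite[Thm.~1]{GSW2}, $Y$ can be simulated from the noiseless output $\tilde Y$. If the cell contains $M_0$ codewords, it follows that $M_0/2\le\sum_y\max_x\Prob[\tilde Y=y\mid x]$, where $x$ ranges over those codewords.

Let $\mathsf p_m$ be the Poisson mass function with mean $m$. Since $\mathsf p_N(N)\ge1/(3\sqrt N)$,
\[
\Prob[\tilde Y=y\mid x]\le3\sqrt N\prod_j\mathsf p_{rx_j/g}(y_j).
\]
Also $\sum_y|\partial_m\mathsf p_m(y)|=\sum_y\mathsf p_m(y)|y-m|/m\le m^{-1/2}$. Integration gives
\[
\sum_y\max_{m_0\le m\le m_1}\mathsf p_m(y)\le1+2(\sqrt{m_1}-\sqrt{m_0}).
\]
By \eqref{eq:fine}, each coordinate contributes a bounded factor. Finally, $\log N=O(n)$.
\end{proof}

\subsection{Occupancy of a Coarse Cell}

Call $S\in\mathcal F$ regular for the cell $b$ if all its coordinates lie in regular bins.

\begin{lemma}\label{lem:coarse}
In the coarse cell $b$, the fraction of fine cells that contain a codeword is at most
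\[
e^{O(n)}\,g^{-c\sum_{S\text{ regular}}\kappa_S(b)} .
\]
\end{lemma}

\begin{proof}
Among the $\chi$ subfamilies, choose the one whose regular sets have the largest total defect $\Sigma$. Let $T$ be the union of these sets, and put $d=|T|$. It suffices to prove the bound $e^{O(n)}g^{-\Sigma/(900q)}$. Since $\Sigma\le d$, we may assume that $d\ge n/\log g$.

Fix the fine bin of every coordinate outside $T$. We prove the bound in each such slice. Select one codeword from each occupied fine cell of the slice, assuming that there is one.

\emph{Step 1: A necessary condition for decoding.}
Put $\bar x_j=b_j$ for $j\in T$. For $j\notin T$, let $\bar x_j$ be the $j$th entry of one selected codeword. For a selected codeword $x$, put $\xi_j=\log(x_j/\bar x_j)$, with $\xi_j=0$ if $x_j=\bar x_j=0$. Then $\xi_j\in[0,h)$ on $T$, and $|\xi_j|\le\varepsilon\le h$ elsewhere.

Let $x'\ne x$ be another selected codeword. The two have the same zero entries. When $x$ is sent, correct decoding therefore implies $\sum_jY_j(\xi_j'-\xi_j)<0$. This event has probability at least $1/2$, and the sum has variance $O(Nh^2)$. By Chebyshev's inequality, its mean is at most $O(h\sqrt N)$. Dividing by $r$ gives
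\begin{equation}\label{eq:mean}
\frac1g\sum_{i,j}x_iW_{ij}(\xi'_j-\xi_j)\le O(nh\varepsilon).
\end{equation}

\emph{Step 2: Linearization.}
By \eqref{eq:fine}, and because $b_ih^2\le g\varepsilon$ for $i\in T$,
\[
x_i=\bar x_i+b_i\xi_i\mathbf 1\{i\in T\}+O(g\varepsilon).
\]
Substitute this into \eqref{eq:mean}. The rows of $W$ sum to one, so the remainder contributes $O(nh\varepsilon)$. The terms $b_i\xi_iW_{ij}(\xi_j'-\xi_j)/g$ with $i\in T$ and $j\notin T$ contribute $O(ng^\alpha h\varepsilon)$. Thus
\begin{equation}\label{eq:linear}
\frac1g\sum_{i,j\in T}b_iW_{ij}\xi_i(\xi'_j-\xi_j)\le\psi(x')-\psi(x)+\rho^2 .
\end{equation}
Here $\psi(x)=-\frac1g\sum_{i,j}\bar x_iW_{ij}\xi_j$, and $\rho^2=Cng^{-3/4+2\alpha}$ for a large enough constant $C$.

\emph{Step 3: Normalization.}
For a chosen set $S$, put $D_S=\dist(B_S(b))$. The entries $(i,j)$ and $(j,i)$ of $B_S(b)$ are nonnegative and have product at most one. Hence the smaller of them is at most one, and \eqref{eq:skew} gives $\|B_S(b)\|_F\le q+2D_S$. With $\sigma_S=4(q+2D_S)$, we have
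\[
\|B_S(b)/\sigma_S\|_F\le\frac14,\qquad\dist\bigl(B_S(b)/\sigma_S\bigr)\ge\frac{\kappa_S(b)}{12q},\qquad4\le\sigma_S=O(g^\alpha).
\]
Change variables to $z_j=\sqrt{\sigma_Sb_j/g}\,\xi_j$ for $j\in S$. The selected codewords give distinct points, which form a set $E\subset\R^d$. The chosen sets are pairwise separated. Hence the left side of \eqref{eq:linear} is $\langle Bz,z'-z\rangle$, where $B$ is block diagonal with blocks $B_S(b)^\top/\sigma_S$. Lemma~\ref{lem:volume} applies, with $\tau\ge\Sigma/(12q)$.

\emph{Step 4: Comparison of volumes.}
Take $\rho'=h\sqrt d\,g^{-\alpha/2}$. For large $g$,
\[
2\rho/\rho'=O\bigl(\sqrt{\log g}\;g^{-1/8+3\alpha/2}\bigr)\le g^{-1/10}.
\]
In the coordinates $(\xi_j)_{j\in T}$, the fine cells divide $[0,h)^d$ into congruent boxes. In the coordinates $z$, each box has diameter $O(\sqrt d\,g^{-1/2+\alpha/2})\le\rho$. Every occupied box therefore lies in $E_\rho$.

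All scale factors of the change of variables are at least $g^{-\alpha/2}$. The preimage of $E_{\rho'}$ thus lies in a ball of radius $2h\sqrt d$, whose volume is $e^{O(d)}h^d$. By Lemma~\ref{lem:volume}, the occupied fraction is at most $e^{O(d)}g^{-\tau/75}\le e^{O(d)}g^{-\Sigma/(900q)}$.
\end{proof}

\subsection{Summation over Cells}

A coarse cell that contains a codeword satisfies $\sum_jb_j\le ng$, so $1\le e^n\prod_je^{-b_j/g}$. Lemmas~\ref{lem:finecell} and~\ref{lem:coarse} give
\begin{equation}\label{eq:sum}
|\mathcal C|\le e^{O(n)}\sum_b g^{-c\sum_{S\text{ regular}}\kappa_S(b)}\prod_{j=1}^nm_{b_j}e^{-b_j/g}.
\end{equation}
For a regular bin we have $h\sqrt{b_j}\ge1$ and $hb_j/g=o(1)$. Consequently,
\[
m_{b_j}e^{-b_j/g}\le O(\sqrt g)\,\Prob\bigl[gU_j\in[b_j,b_je^h)\bigr].
\]
If these events hold for all $j\in S$, then $|\kappa_S(U)-\kappa_S(b)|=O(hg^\alpha)=o(1/\log g)$. Note also that $\mathcal F$ has at most $\chi n$ nonempty members.

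Now fix the set $\mathcal I$ of irregular coordinates. By \eqref{eq:irregular}, the corresponding cells contribute to \eqref{eq:sum} at most
\[
e^{O(n)}g^{n/2}g^{-\alpha|\mathcal I|/2}\,\E\Bigl[g^{-c\sum_{S\cap\mathcal I=\emptyset}\kappa_S(U)}\Bigr].
\]
At most $\chi|\mathcal I|$ sets meet $\mathcal I$, each has defect at most one, and $c\chi\le\alpha/2$. The contribution is therefore at most $e^{O(n)}g^{n/2}e^{-n\Phi(c\log g)}$. There are $2^n$ choices of $\mathcal I$. Since $\Phi$ is $\chi$-Lipschitz and $\log g=\log r+O(1)$, Theorem~\ref{thm:converse} follows. \qed

\section{Full Proof of Theorem \ref{thm:ach}}

\subsection{Separated Clusters}

The following is the ball-carving argument of \cite{CCGGP}, in the form that we need.

\begin{lemma}\label{lem:carve}
Let $E$ be a finite subset of a $k$-dimensional Euclidean space, and let $R>0$ and $\delta\ge0$. Then $E$ has a subset of size at least $(1+\delta)^{-k}|E|$ that splits into clusters of diameter at most $2R$, with distance greater than $\delta R$ between different clusters.
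\end{lemma}

\begin{proof}
Draw centers $c_1,c_2,\dots$ independently and uniformly from a box containing the $(1+\delta)R$-neighborhood of $E$. Assign each point to the first center within distance $(1+\delta)R$. Keep the point if that center is within distance $R$, which happens with probability $(1+\delta)^{-k}$. Suppose that kept points $\xi$ and $\xi'$ are assigned to $c_i$ and $c_j$, with $i<j$. Then $|\xi-c_i|\le R$ and $|\xi'-c_i|>(1+\delta)R$. Some outcome keeps at least the expected number of points.
\end{proof}

\subsection{A Real-Valued Code with a Margin}

Distances and areas in this subsection refer to $|\cdot|_\mu$, while $\langle\cdot,\cdot\rangle$ is the standard pairing. For a kernel $W$ and $z,\xi\in\Omega$, define
\[
y_j(\xi)=\sum_i\mu_ie^{\xi_i}W_{ij},\qquad\psi_z^W(\xi)=\int_0^1\bigl\langle y(z+t(\xi-z)),\xi-z\bigr\rangle\,dt .
\]
The function $\psi_z^W$ is linear in $W$, and $|\psi_z^W|\le2en$. The derivative of $\langle y(\xi),\zeta\rangle$ in the direction $\eta$ is $F_\xi(\eta,\zeta)$.

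Put $d_{\min}=C_1\sqrt{n/r}/a$, where the constant $C_1\ge3$ is chosen at the end. A $k$-dimensional ball of radius $d_{\min}$ has volume at most
\[
(2\pi e\,d_{\min}^2/k)^{k/2}\le(a\sqrt r)^{-k}e^{O(n)}.
\]
A maximal $d_{\min}$-separated subset of $\Omega$ therefore has at least $\vol_\mu(\Omega)(a\sqrt r)^ke^{-O(n)}$ points. Regard it as one cluster, of diameter at most $D_0=2\sqrt n$.

Let $D_\ell=2^{-\ell}D_0$. At stage $\ell=0,1,\dots$, apply two operations to every current cluster.
\begin{enumerate}
\item Choose a point $z$ of the cluster. Keep a largest subset on which $\psi_z^W$ varies by at most $n/r$ for each of the $J$ given kernels. By the pigeonhole principle, at least a fraction $(4er+1)^{-J}$ remains.
\item Apply Lemma~\ref{lem:carve} with $R=D_\ell/4$ and $\delta=16\theta$. The new clusters have diameter at most $D_{\ell+1}$.
\end{enumerate}
After $O(\log r)$ stages we have $D_\ell<d_{\min}$, so all clusters are singletons. The surviving set $\mathcal E$ satisfies
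\begin{equation}\label{eq:size}
\log|\mathcal E|\ge\log\vol_\mu(\Omega)+k\log(a\sqrt r)-O\bigl(n+\theta n\log r+J\log^2r\bigr).
\end{equation}

\begin{lemma}\label{lem:margin}
Let $W$ be an $(a,\theta)$-admissible kernel in the convex hull of the $J$ kernels. For distinct $\xi,\xi'\in\mathcal E$,
\[
\langle y(\xi),\xi-\xi'\rangle\ge\frac a4|\xi-\xi'|_\mu^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=\xi-\xi'$ and $G=\int_0^1\langle y(\xi'+t\eta),\eta\rangle\,dt$. By \eqref{eq:pos} and the convexity of $\Omega$,
\[
\langle y(\xi),\eta\rangle-G\ge\int_0^1(1-t)a_W|\eta|_\mu^2\,dt=\frac{a_W}2|\eta|_\mu^2 .
\]
Let $\ell$ be the stage at which the two points were separated, and let $z$ be the point chosen in their common cluster at that stage. Then $|\xi-z|_\mu\le D_\ell$ and $|\eta|_\mu>4\theta D_\ell$.

The integral of the form $\sum_jy_j\,d\xi_j$ around the triangle $(z,\xi',\xi)$ is $\psi_z^W(\xi')+G-\psi_z^W(\xi)$. The exterior derivative of this form is the antisymmetrization that appears in \eqref{eq:curl}. The triangle lies in $\Omega$ and has area at most $\frac12D_\ell|\eta|_\mu$. By Stokes' theorem,
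\[
\bigl|\psi_z^W(\xi')+G-\psi_z^W(\xi)\bigr|\le\frac12\theta a_WD_\ell|\eta|_\mu\le\frac{a_W}8|\eta|_\mu^2 .
\]
By the first operation and linearity in $W$,
\[
|\psi_z^W(\xi)-\psi_z^W(\xi')|\le\frac nr\le\frac a8d_{\min}^2\le\frac{a_W}8|\eta|_\mu^2 .
\]
Thus $|G|\le\frac{a_W}4|\eta|_\mu^2$, and the lemma follows from $a_W\ge a$.
\end{proof}

\subsection{Rounding and Sampling Noise}

\emph{Step 1: Integer codewords.}
The sum $\sum_j\mu_je^{\xi_j}$ lies in $[n/e,en]$. Keep a fraction $\Omega(1/g)$ of $\mathcal E$ on which it lies in $[(1-1/g)s_0,s_0]$, for some $s_0\in[n/e,en]$. This preserves \eqref{eq:size}.

Put $\gamma=n/s_0\in[1/e,e]$. The integers $\lfloor g\gamma\mu_je^{\xi_j}\rfloor$ have a sum between $ng-2n$ and $ng$. Add at most four to each active coordinate to obtain a codeword $x$ with sum $ng$. Since $g\min_j\mu_j\to\infty$, all entries are positive. The inactive entries are the same in all codewords. If $x,x'$ arise from $\xi,\xi'$, and $x$ is sent, then
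\begin{equation}\label{eq:round}
\log\frac{x_j}{x'_j}=\xi_j-\xi'_j+O\Bigl(\frac1{g\mu_j}\Bigr),\qquad\E Y_j=r\gamma\,y_j(\xi)+O(1).
\end{equation}
The second estimate uses the bound on the column sums.

\emph{Step 2: The sampling noise.}
Put $p_j=\E Y_j/N$. Admissibility and \eqref{eq:round} give $p_j=O(\mu_j/n)$ for $j\in T$. Write
\[
\bigl((Y_j-\E Y_j)/\sqrt{\mu_j}\bigr)_{j\in T}=Z_1+\dots+Z_N ,
\]
where the $Z_t$ are i.i.d.\ centered vectors, one for each draw. Their covariance matrix is dominated by $\diag(p_j/\mu_j)$, so its trace is $O(1)$ and its squared Frobenius norm is $O(1/n)$. Also $|Z_t|^2\le2\sqrt r$.

It follows that $\sum_t|Z_t|^2$ has mean $O(N)$ and variance $O(N\sqrt r)=O(N^2/n)$. The sum $\sum_{s\ne t}\langle Z_s,Z_t\rangle$ has mean zero and variance $O(N^2/n)$. By Chebyshev's inequality, $|\sum_tZ_t|^2=O(N)$ with probability $1-O(1/n)$. On this event, \eqref{eq:round}, the bound $\sum_j1/\mu_j\le N$ and the Cauchy--Schwarz inequality give
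\begin{equation}\label{eq:noise}
\sum_{j\in T}\frac{(Y_j-r\gamma y_j(\xi))^2}{\mu_j}=O(N),\qquad\sum_{j\in T}\frac{Y_j}{\mu_j}=O(N).
\end{equation}

\emph{Step 3: Decoding.}
On the same event, Lemma~\ref{lem:margin}, \eqref{eq:round} and \eqref{eq:noise} show that every $\xi'\ne\xi$ satisfies
\[
\sum_jY_j\log\frac{x_j}{x'_j}\ge\frac{r\gamma a}4|\eta|_\mu^2-C_2\sqrt N|\eta|_\mu-C_2n,\qquad\eta=\xi-\xi' .
\]
The constant $C_2$ does not depend on $C_1$. Since $|\eta|_\mu\ge d_{\min}$, we have $ra|\eta|_\mu\ge C_1\sqrt N$ and $\sqrt N|\eta|_\mu\ge n$. The right side is therefore positive when $C_1>8eC_2$. In particular, the codewords are distinct, and each is decoded correctly with probability $1-O(1/n)$. This proves Theorem~\ref{thm:ach}. \qed

\begin{remark}\label{rem:informed}
Suppose that the column sums of $W$ and $\|W^{-1}\|$ are bounded, as in Theorems~\ref{thm:block} and~\ref{thm:ring}. Then the optimal rate with an unrestricted decoder is $\frac12\log r+O(1)$. The upper bound is Appendix~A with $\mathcal F=\emptyset$, which uses no property of the decoder. For the lower bound, take $\mu=\mathbf 1$ and apply Steps 1 and 2 above to a maximal $C_1\sqrt{n/r}$-separated subset of $[-1,1]^n$. The vectors $r\gamma y(\xi)$ are at distance $\Omega(C_1\sqrt N)$ from each other. By \eqref{eq:noise}, choosing the one nearest to $Y$ succeeds for large $C_1$.
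\end{remark}

\section{Detailed Analysis of the Noise Models}

In the first two subsections, $V$ is the space of all vectors supported on $T$, $J=1$, and $\epsilon=1/\log r$. In the orthonormal coordinates $\sqrt{\mu_j}\,\xi_j$, the matrix of $F_\xi$ is
\begin{equation}\label{eq:matrix}
\diag(e^{\xi_j})_{j\in T}\,B_T(\mu).
\end{equation}
Moreover, $\vol_\mu$ is Lebesgue measure multiplied by $\prod_{j\in T}\sqrt{\mu_j}$.

\subsection{Proof of Theorem \ref{thm:block}}

The groups form a $(q,1)$-family. Write $B(u)$ and $\kappa(u)$ for the matrix and the defect of one group. By independence, $\Phi(t)=-\frac1q\log\E e^{-t\kappa(U)}$. Choose a representative in every communicating class, and let $i^*$ be the representative of the class of $i$.

\subsubsection{Unbalanced kernels}
By Theorem~\ref{thm:converse}, it suffices to show that $\inf_u\kappa(u)>0$. Suppose that $\kappa(u)\to0$ along a sequence. Then $B_{ij}(u)-B_{ji}(u)\to0$, while $B_{ij}(u)B_{ji}(u)\le1$, so all entries of $B(u)$ are bounded. Hence $u_i/u_j$ is bounded above for every edge $i\to j$. Within a class, all ratios are then bounded above and away from zero.

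Along a subsequence, these ratios converge to those of a positive vector $\nu$. For each class, the principal submatrix of $B(\nu)$ is symmetric and positive semidefinite. Thus $\nu$ satisfies detailed balance on each class, and the corresponding submatrices of $w$ have nonnegative eigenvalues. Their eigenvalues together are those of $w$, because $w$ is block triangular with respect to its classes. Since $w$ is nonsingular, it is balanced, a contradiction.

\subsubsection{Converse for balanced kernels}
Let $v_i=\sqrt{U_i}$, which has density $2e^{-v^2}/\sqrt\pi$ on $(0,\infty)$. Suppose that $\kappa(U)\le s$, where $s$ is below a small constant. By \eqref{eq:skew},
\[
|w_{ij}v_i/v_j-w_{ji}v_j/v_i|\le\sqrt2\,s\qquad\text{for all }i,j.
\]
For an edge $i\to j$ between different classes, $w_{ji}=0$, so $v_i=O(s)v_j$. For an edge within a class, the left side equals $\sqrt{w_{ij}w_{ji}}\,|\vartheta-1/\vartheta|$, where $\vartheta=v_i\sqrt{\nu_j}/(v_j\sqrt{\nu_i})$ and $w_{ij}w_{ji}>0$. Hence $\vartheta=1+O(s)$.

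If also $\max_iv_i\le m$, then following directed paths gives
\[
v_i=O\bigl(s^{\hgt(i)}m\bigr),\qquad\bigl|v_i-\sqrt{\nu_i/\nu_{i^*}}\,v_{i^*}\bigr|=O\bigl(s^{\hgt(i)+1}m\bigr).
\]
Use the first bound for the $\cl(w)$ representatives, and the second for the other $q-\cl(w)$ coordinates. The set of such $v$ has Lebesgue measure $O(s^{\lambda(w)}m^q)$.

On the shell $m-1<\max_iv_i\le m$, the density is $O(e^{-(m-1)^2})$. Summing over $m\ge1$ gives $\Prob[\kappa(U)\le s]=O(s^{\lambda(w)})$, and this bound extends trivially to all $s>0$. Therefore
\[
\E e^{-t\kappa(U)}=\int_0^\infty te^{-ts}\,\Prob[\kappa(U)\le s]\,ds=O(t^{-\lambda(w)}).
\]
Theorem~\ref{thm:converse} yields $\Gamma(W)\ge\frac{\lambda(w)}q\log\log r-O(1)$.

\subsubsection{Achievability for balanced kernels}
Let $T=[n]$. In every group, take $\mu_i$ proportional to $\nu_i\epsilon^{2\hgt(i)}$, with sum $q$. The normalizing factor is $\Theta(1)$, because some class has height zero. Let $\Omega$ be the product, over the groups, of the sets
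\[
\bigl\{\xi\in\R^q:\ |\xi_{i^*}|\le\tfrac12\ \text{ and }\ |\xi_i-\xi_{i^*}|\le\epsilon\ \text{ for all }i\bigr\}.
\]
Each factor has $\mu$-volume $(2\epsilon)^{q-\cl(w)}\prod_i\sqrt{\mu_i}=\Theta(\epsilon^{\lambda(w)})$.

An edge $i\to j$ between different classes satisfies $\hgt(i)\ge\hgt(j)+1$. Hence $(\mu W)_j=O(\mu_j)$, and the entries of \eqref{eq:matrix} between classes are $O(\epsilon)$. Within a class, the entries are $e^{\xi_{i^*}}w_{ij}\sqrt{\nu_i/\nu_j}+O(\epsilon)$. Their main terms form a symmetric matrix whose eigenvalues are bounded below by a positive constant.

The groups have fixed size, so the errors are also $O(\epsilon)$ in operator norm. Thus $W$ is admissible with $a=\Theta(1)$ and $\theta=O(1/\log r)$. Theorem~\ref{thm:ach} gives $\Gamma(W)\le\frac{\lambda(w)}q\log\log r+O(1)$. \qed

\subsection{Proof of Theorem \ref{thm:ring}}

\subsubsection{Converse}
The pairs $\{j,j+1\}$, $1\le j\le n-2$, form a $(2,3)$-family, split by the residue of $j$ modulo three. Put $A_j=-\frac12\log U_j$ and $\delta_j=A_j-A_{j+1}$. The variables $A_j$ are i.i.d., have a bounded density, and satisfy $\E e^{|A_j|/2}<\infty$. By \eqref{eq:skew}, the defect of the $j$th pair satisfies
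\begin{equation}\label{eq:ringdefect}
\kappa_j\ge1\wedge\frac{|p_+e^{-\delta_j}-p_-e^{\delta_j}|}{\sqrt2}.
\end{equation}

If $p_+=p_-$, then $\kappa_j\ge1\wedge(p_+|\delta_j|)$. Hence $\E[e^{-t\kappa_j}\mid A_1,\dots,A_j]=O(1/t)$, and $\Phi(t)\ge(1-2/n)\log t-O(1)$. At $t=c\log r$, this is $\log\log r-O(1)$.

Now let $p_+>p_-$ and $t=c\log r$. By \eqref{eq:ringdefect}, there are constants $s,H_0>0$ such that $\kappa_j<s$ implies $\delta_j\ge H_0$. Put $H=H_0$ if $p_->0$, and $H=\frac15\log t$ if $p_-=0$. In both cases, for large $t$, the inequality $\kappa_j<t^{-1/4}$ implies $\delta_j\ge H$.

Let $\ell=\lceil\sqrt{t/H}\rceil$. We claim that every run of $\ell$ consecutive types in $[n-1]$ satisfies
\begin{equation}\label{eq:run}
t\sum\kappa_j+\frac12\sum|A_j|=\Omega(t),
\end{equation}
where the sums range over the pairs and the types of the run. The first term suffices if some $\kappa_j\ge s$, or if at least $t^{1/4}$ of the defects are at least $t^{-1/4}$. Otherwise $A_j$ decreases along the run, and all but $t^{1/4}=o(\ell)$ of its decrements are at least $H$. The run then contains at least $\ell/2$ values that are pairwise at least $H$ apart. Hence $\sum|A_j|=\Omega(H\ell^2)=\Omega(t)$, which proves the claim.

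Sum \eqref{eq:run} over $\lfloor(n-1)/\ell\rfloor$ disjoint runs. This gives
\[
\E e^{-t\sum_j\kappa_j}\le e^{-\Omega(nt/\ell)}\bigl(\E e^{|A_1|/2}\bigr)^n ,
\]
so $\Phi(t)=\Omega(\sqrt{tH})$. Theorem~\ref{thm:converse} gives the two remaining lower bounds on $\Gamma(W)$.

\subsubsection{Achievability}
In all three cases, let $\Omega=V\cap[-\epsilon,\epsilon]^n$. If $p_+=p_-$, take $\mu=\mathbf 1$ and $T=[n]$. The matrix \eqref{eq:matrix} is within $O(\epsilon)$ of the symmetric matrix $W\succeq(1-2p)I$ in operator norm. Thus $a=\Theta(1)$ and $\theta=O(\epsilon)$, and Theorem~\ref{thm:ach} gives $\Gamma(W)\le\log\log r+O(1)$.

If $p_+>p_-$, put $\varrho=p_+/p_-$ when $p_->0$, and $\varrho=\log^2r$ when $p_-=0$. Cut $[n]$ into runs of length $\ell=\lceil\sqrt{\log r/\log\varrho}\,\rceil$, allowing the last run to be shorter. The first type of each run is inactive, and all other types are active.

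Give weight $\varrho^{-m}$ to the type that lies $m$ steps before the end of its run. Scale the weights up to have sum $n$. Then $\mu_j\ge\varrho^{-\ell}=r^{-o(1)}$. For an active $j$, we have $\mu_{j-1}\le\mu_j$ and $p_-\mu_{j+1}\le p_+\mu_j$, so $(\mu W)_j\le2\mu_j$.

The matrix $B_T(\mu)$ is a direct sum of tridiagonal matrices. Their diagonal entries are $1-p$, and their off-diagonal entries are $p_+\varrho^{-1/2}$ and $p_-\varrho^{1/2}$. If $p_->0$, both of these equal $\sqrt{p_+p_-}\le p/2$. If $p_-=0$, they equal $p_+\epsilon$ and $0$. In either case, \eqref{eq:matrix} is within $O(\epsilon)$ of a symmetric matrix with eigenvalues at least $1-2p$. Again $a=\Theta(1)$ and $\theta=O(\epsilon)$. With $k=n-\lceil n/\ell\rceil$, Theorem~\ref{thm:ach} gives
\[
\Gamma(W)\le O\Bigl(\frac{\log r}\ell+\ell\log\varrho+\log\log r\Bigr)=O\bigl(\sqrt{\log r\log\varrho}\bigr).
\]
This matches the converse in both cases. \qed

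\subsection{Proof of Corollary \ref{cor:dna}}

Put $q=|\mathcal A|$ and $w_t=(1-t)I+tw$. We have $\log r=L(1/\beta-\log q)+O(1)$, so \eqref{eq:regime} holds. Since $w$ is symmetric and positive definite, $\Delta=\frac1q\log\det w$.

Fix an orthonormal eigenbasis of $w$. It is also an eigenbasis of $w_t$, and each eigenvalue of $w_t$ lies between the corresponding eigenvalue of $w$ and one. Let $V$ be spanned by the $L$-fold tensor products in which every basis vector occurs within $\sqrt{L\log L}$ of $L/q$ times. By Hoeffding's inequality, $k=\dim V\ge n(1-2q/L^2)$.

The space $V$ is invariant under $W=w_t^{\otimes L}$. The eigenvalues of $W$ on $V$ lie in $[\Lambda_t/\omega,\Lambda_t\omega]$, where
\[
\Lambda_t=(\det w_t)^{L/q}\ge e^{L\Delta},\qquad\omega=(\det w)^{-\sqrt{L\log L}} .
\]
Take $\mu=\mathbf 1$, $T=[n]$ and $\Omega=V\cap[-s,s]^n$, with $s=1/(L\omega^2)$. The kernel $W$ is doubly stochastic. For $\xi\in\Omega$ and $\eta,\zeta\in V$,
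\[
|F_\xi(\eta,\zeta)-\langle\eta,W\zeta\rangle|\le2s\,|\eta|\,|W\zeta|\le\frac2L\cdot\frac{\Lambda_t}\omega\,|\eta|\,|\zeta| .
\]
For $L\ge4$, conditions \eqref{eq:pos} and \eqref{eq:curl} therefore hold with $a_W=\Lambda_t/(2\omega)$ and $\theta=8/L$. Every $w_t^{\otimes L}$ is thus $(a,\theta)$-admissible, with $a=e^{L\Delta}/(2\omega)$.

For $0\le m\le L$, consider the kernel that applies $w$ at $m$ uniformly chosen positions and leaves the others unchanged. Each $w_t^{\otimes L}$ is a binomial mixture of these $J=L+1$ kernels. Vaaler's theorem gives $\vol_\mu(\Omega)\ge(2s)^k$. By Theorem~\ref{thm:ach}, one codebook is reliable for all $t\in[0,1]$ and satisfies
\[
\log|\mathcal C|\ge k\Bigl(\frac12\log r+L\Delta-3\log\omega-\log L\Bigr)-O(n+L^3).
\]
Dividing by $nL=LK^{\beta\log q}$ gives \eqref{eq:dna}. \qed

\end{document}
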